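# Almost Global Stability of Quasi-Optimal Navigation in $n$-Dimensional Sphere Worlds Holds with $n-1$ Obstacles and Can Fail with $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many obstacles the quasi-optimal cone-projection controller of Cheniouni, Tayebi and Berkane can be guaranteed to handle. For $n\ge2$, the destination is almost globally asymptotically stable in every $n$-dimensional sphere world with $m$ obstacles if and only if $m<n$. Sufficiency follows from an explicit Lyapunov function, which also covers any number of obstacles whose centers lie in a hyperplane through the destination. For necessity, we construct $n$ balls that send an open set of initial conditions to undesired equilibria, and this persists under small perturbations of the world. For $n\ge4$, the examples also satisfy the assumption on central half-lines under which almost global stability was originally claimed. For $n=3$, four balls achieve the same. An exact three-dimensional example with three balls is given.

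## I. Introduction

Feedback methods for safe navigation are largely judged by the set of initial positions from which they reach the destination. Artificial potential fields [1] can create local minima. Navigation functions [2] remove these minima in sphere worlds and give almost global asymptotic stability (AGAS), as does the separating hyperplane method of [3]. Hybrid feedback [4] gives global stability. These designs do not aim at short paths.

The controller of [5] does. It projects the nominal velocity onto the cone enclosing a blocking obstacle, and repeats the projection until the way is clear. In the planar tests of [5], between 93% and 98% of the resulting paths were shortest paths. Theorem 2 of [5] asserts AGAS in every dimension, provided that no obstacle meets the set of undesired equilibria, or *central half-line*, of another obstacle.

The extended version [6] claims AGAS only in the plane, under a condition on the placement of the obstacles, and leaves the region of attraction in higher dimensions open. Its authors point out that, without such a condition, undesired equilibria can attract sets of positive measure [6], [7]. For a single obstacle, AGAS holds in every dimension and the distance to the destination is nonincreasing [5], [7]. To our knowledge, the case of several obstacles in dimension $n\ge3$ has remained undecided. One might expect convergence there, since a line no longer separates the space.

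In this paper, we show that the answer is governed by the number of obstacles.

- With fewer than $n$ obstacles, AGAS always holds, and no assumption on the central half-lines is needed (Theorem 1). The same is true for any number of obstacles whose centers lie in a hyperplane through the destination.
- With $n$ obstacles, AGAS fails on an open set of worlds (Theorem 2). Failure in the plane was known, so the new cases are $n\ge3$.
- For every $n\ge3$, AGAS can fail with $\max\{n,4\}$ obstacles under all the assumptions of [5]. The almost global claim of [5, Theorem 2] is therefore false in each of these dimensions.

## II. Notations and Preliminaries

We write $\mathcal B(c,r)$ for a closed Euclidean ball, $\mathbb S^{n-1}$ for the unit sphere of $\mathbb R^n$, $[x,y]$ for a segment, and $\angle(x,y)$ for the angle between nonzero vectors. For a unit vector $v$, let $\pi^\perp(v):=I-vv^\top$. A linear map is *Hurwitz* if all its eigenvalues have negative real part. On the zero space this condition is vacuous.

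We use the viability theorem [8, Ch. 4] in the following form. Let $\mathcal K$ be compact, and let $K$ be an upper semicontinuous map on $\mathcal K$ with nonempty compact convex values. If $K(x)$ meets the Bouligand tangent cone of $\mathcal K$ at every $x\in\mathcal K$, then from every point of $\mathcal K$ the inclusion $\dot x\in K(x)$ has a solution that stays in $\mathcal K$ for all $t\ge0$.

## III. Problem Formulation

### A. Sphere worlds

Let $n\ge2$. The workspace is $\mathcal W:=\mathcal B(0,r_0)\subset\mathbb R^n$, and the obstacles are $\mathcal O_i:=\mathcal B(c_i,r_i)$, $i=1,\dots,m$. The free space $\mathcal F$ is $\mathcal W$ with the interiors of the obstacles removed. The destination $x_d$ is an interior point of $\mathcal F$.

**Assumption 1.** Every obstacle lies in the interior of $\mathcal W$.

**Assumption 2.** The obstacles are pairwise disjoint.

Open sets of worlds refer to the parameters $(x_d,c_1,r_1,\dots,c_m,r_m)$. We say that $\mathcal O_i$ *hides* $\mathcal O_j$ if every segment from $x_d$ to a point of $\mathcal O_j$ meets the interior of $\mathcal O_i$.

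### B. The controller

Seen from $x\in\mathcal F$, the cone enclosing $\mathcal O_i$ has axis, half-aperture and tangent length

$$a_i(x):=\frac{c_i-x}{\|c_i-x\|},\qquad \theta_i(x):=\arcsin\frac{r_i}{\|c_i-x\|},\qquad \ell_i(x):=\sqrt{\|c_i-x\|^2-r_i^2}.$$

Let $u\neq0$ satisfy $\beta:=\angle(u,a_i)\le\theta_i$. The projection of [5, Lemma 1] can be written as

$$\xi(u,x,i)=\pi^\perp(a_i)u+\cot\theta_i\,\|\pi^\perp(a_i)u\|\,a_i. \tag{1}$$

Equivalently,

$$\xi(u,x,i)=u-\lambda\,(c_i-x),\qquad \lambda=\frac{\|u\|\sin(\theta_i-\beta)}{r_i}\ge0. \tag{2}$$

Its norm is $\|u\|\sin\beta/\sin\theta_i\le\|u\|$.

The control is computed recursively, starting from $u_0:=\gamma(x_d-x)$, with $\gamma>0$, and $T_0:=x_d$. At step $p$, an obstacle $\mathcal O_i$ other than the one just selected *blocks* if it meets $[x,T_{p-1}]$ and $\angle(u_{p-1},a_i)\le\theta_i$. One blocking obstacle $i_p$ is selected, and

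$$u_p:=\xi(u_{p-1},x,i_p),\qquad T_p:=x+\ell_{i_p}(x)\frac{u_p}{\|u_p\|}.$$

Thus $T_p$ is the point of tangency on $\mathcal O_{i_p}$. The recursion stops, after $h=h(x)$ steps, when the current vector is zero or no obstacle blocks. The closed-loop system is

$$\dot x=u(x):=u_{h(x)}. \tag{3}$$

This is the form used in [6]. In [5], the candidates at step $p\ge2$ are the obstacles that meet both the ray along $u_{p-1}$ and the part of the previous cone in front of the previous obstacle. These are the same obstacles: a ball meeting that part of the cone and the ray beyond $T_{p-1}$ would, by convexity, meet the previous obstacle.

The rules of [5] and [6] for choosing among several blocking obstacles differ slightly. Our results hold for every rule with the following property, which both have: *an obstacle that blocks at the first step and hides all the other obstacles is selected first.*

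To avoid any reliance on the regularity of $u$, we use Krasovskii solutions. These are the locally absolutely continuous curves $x:[0,\infty)\to\mathcal F$ satisfying, almost everywhere,

$$\dot x\in K(x):=\bigcap_{\delta>0}\overline{\operatorname{conv}}\;u\big(\mathcal B(x,\delta)\cap\mathcal F\big).$$

They include all classical solutions. In the traps constructed below, $u$ is smooth, so the solutions there are classical and unique.

**Lemma 1.** *Under Assumptions 1 and 2, the selected obstacles satisfy $\|x_d-x\|>\ell_{i_1}(x)>\dots>\ell_{i_h}(x)$. In particular, no obstacle is selected twice. Moreover, (3) has a solution from every point of $\mathcal F$.*

*Proof.* See Appendix A.

### C. Objective

Let $\mathcal L_k$ be the set of points of $\mathcal F$ at which $\mathcal O_k$ is selected with $\beta=0$. This is the central half-line of [5], and its points are equilibria. The additional hypothesis of [5] is the following.

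**Assumption 3.** $\mathcal L_k\cap\mathcal O_l=\varnothing$ whenever $k\ne l$.

Near $x_d$ one has $u=u_0$, so $x_d$ is always stable. It is AGAS if, in addition, all solutions from almost every point of $\mathcal F$ converge to it.

**Definition 1.** A *trap* is a nonempty set $\mathcal U\subset\mathcal F$, open in $\mathbb R^n$, such that every solution starting in $\mathcal U$ stays in $\mathcal U$ and converges to an equilibrium other than $x_d$.

A trap rules out AGAS. Our objective is to find the smallest number of obstacles for which AGAS can fail.

## IV. Stability Analysis

Applying (2) at each step gives

$$u(x)=\gamma(x_d-x)-\sum_{p=1}^h\lambda_p\,(c_{i_p}-x),\qquad\lambda_p\ge0. \tag{4}$$

Set $\kappa(x):=\gamma-\sum_p\lambda_p$. If the destination and all the centers lie in a hyperplane, then (4) shows that the distance $y$ to that hyperplane obeys $\dot y=-\kappa y$. The rate $\kappa$ can have either sign. The next lemma shows that the relative rate of decrease of $\|x-x_d\|$ is at least $\kappa$, however many projections are made.

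**Lemma 2.** *Under Assumptions 1 and 2, every $x\in\mathcal F\setminus\{x_d\}$ satisfies*

$$\sigma(x):=\frac{(x_d-x)^\top u(x)}{\|x_d-x\|^2}-\kappa(x)\ \ge\ \frac{1}{2\gamma\|x_d-x\|}\sum_{p=1}^h r_{i_p}\lambda_p^2. \tag{5}$$

*Proof.* See Appendix B.

In the hyperplane case, this means that the angle of elevation of the vehicle, seen from the destination, never decreases. The right-hand side of (5) turns this monotonicity into a strict Lyapunov inequality.

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold, and set $\Lambda:=4r_0\sum_{i=1}^m r_i^{-1}$.*

*(i) Let $\varphi$ be an affine function with $\varphi(x_d)\ge0$ and $\varphi(c_i)\le0$ for all $i$. On $\{\varphi>0\}$, define*

$$V(x):=\frac{\|x-x_d\|^{2+\Lambda}}{\varphi(x)^{\Lambda}}.$$

*Every solution of (3) with $\varphi(x(0))>0$ stays in $\{\varphi>0\}$, satisfies $V(x(t))\le e^{-\gamma t}V(x(0))$, and converges to $x_d$.*

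*(ii) If $x_d,c_1,\dots,c_m$ lie in a hyperplane $\mathcal H$, then $x_d$ is AGAS, and every solution starting outside $\mathcal H$ satisfies*

$$\|x(t)-x_d\|\le\left(\frac{\|x(0)-x_d\|}{\operatorname{dist}(x(0),\mathcal H)}\right)^{\Lambda/2}\|x(0)-x_d\|\,e^{-\gamma t/2}.$$

*Such a hyperplane exists whenever $m<n$.*

*Proof.* See Appendix C.

Item (i) gives information in arbitrary sphere worlds. By strict separation, the vehicle reaches the destination whenever $[x(0),x_d]$ misses the convex hull of the obstacle *centers*. This holds whatever the radii are, and however many obstacles the segment crosses.

## V. Trap Design

Close to $\mathcal L_1$, the first projection points away from $\mathcal L_1$. We use further obstacles to carry this direction around $\mathcal L_1$ until it points back at the line. In the plane, this is enough. For $n\ge3$, the vehicle can escape sideways in $n-2$ directions, and all of them must be stabilized.

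### A. A criterion for a trap

We place the trap next to the origin. Write $a_p:=a_p(0)$, $\theta_p:=\theta_p(0)$ and $e:=a_1$. Seen from the origin, $\mathcal O_p$ occupies the cap

$$\mathcal C_p:=\{v\in\mathbb S^{n-1}:\angle(v,a_p)\le\theta_p\}.$$

Consider the following conditions on a world and on unit vectors $v_1,\dots,v_m$.

- **(T1)** $x_d=2c_1$, the obstacle $\mathcal O_1$ hides all the others, and $0\notin\mathcal O_m$. For $p<m$, every point of $\mathcal O_{p+1}$ is closer to the origin than every point of $\mathcal O_p$.
- **(T2)** $v_p\in\partial\mathcal C_p$ for all $p$. For $p\ge2$, the vector $v_{p-1}$ lies strictly between $a_p$ and $v_p$ on the shorter great-circle arc, and $v_j\notin\mathcal C_p$ for $1\le j\le p-2$.
- **(T3)** For some unit vector $f\perp e$ and some $\psi\in(0,\pi)$,
$$v_1=\cos\theta_1\,e+\sin\theta_1\,f,\qquad v_m=\cos\psi\,e-\sin\psi\,f.$$

Let $\Pi_1$ be the orthogonal projector onto $\mathcal N:=\operatorname{span}(e,f)^\perp$. For $p\ge2$, let $\Pi_p$ be the orthogonal projector onto $\operatorname{span}(v_{p-1},v_p)^\perp$, and let $\beta_p:=\angle(v_{p-1},a_p)$. Define

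$$A:=\Pi_1\Pi_m\cdots\Pi_2\big|_{\mathcal N},\qquad \mu:=\frac{\sin\psi}{\sin\theta_1}\prod_{p=2}^m\frac{\sin\beta_p}{\sin\theta_p}>0. \tag{6}$$

**Lemma 3.** *Suppose that Assumptions 1 and 2 and (T1)–(T3) hold, and that $A+\mu I$ is Hurwitz. Then this world, and every sufficiently close world, has a trap whose solutions converge to points of $\mathcal L_1$.*

*Proof.* See Appendix D.

### B. Stabilizing the sideways directions

The number $\mu$ can be made small by placing each $a_p$ close to $v_{p-1}$. The difficulty is to make $A$, a product of only $n$ orthogonal projectors, Hurwitz. We first solve the corresponding problem for a polygon in $\mathbb R^{n-1}$.

**Lemma 4.** *Let $m=n\ge2$, or let $(n,m)=(3,4)$. There are a unit vector $f\in\mathbb R^{n-1}$ and points $q_1,\dots,q_m\in\mathbb R^{n-1}$, with $q_k-q_{k+1}=s_kb_k$, $s_k>0$ and $\|b_k\|=1$, such that:*

- **(P1)** *$q_1$ is a positive multiple of $f$, and $q_m$ is a negative multiple of $f$;*
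- **(P2)** *$M:=\pi^\perp(f)\pi^\perp(b_{m-1})\cdots\pi^\perp(b_1)\big|_{f^\perp}$ is Hurwitz;*
- **(P3)** *$\|q_j-q_k\|>s_k$ for $1\le j<k<m$;*
- **(P4)** *if $m\ge4$, then $\|q_k\|>s_k$ for $1\le k<m$.*

*Proof.* See Appendix E.

The matrix in (P2) is that of one sweep of Kaczmarz's method [9]. We reduce it to a rank-one perturbation of a nilpotent matrix and then use the familiar pole placement computation. Placing a small copy of the polygon on the sphere of directions gives our second main result.

**Theorem 2 (Traps).**

*(i) For every $n\ge2$, there is a nonempty open set of $n$-dimensional worlds with $n$ obstacles that satisfy Assumptions 1 and 2 and have a trap.*

*(ii) For every $n\ge3$, there is a nonempty open set of $n$-dimensional worlds with $\max\{n,4\}$ obstacles that satisfy Assumptions 1, 2 and 3 and have a trap.*

*Proof.* See Appendix F.

**Corollary 1.** *Let $n\ge2$. The destination is AGAS for (3) in every $n$-dimensional world with $m$ obstacles satisfying Assumptions 1 and 2 if and only if $m<n$. For $n\ge4$, the smallest number of obstacles for which AGAS can fail remains $n$ when Assumption 3 is imposed.*

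*Proof.* See Appendix G.

The traps cannot be removed by tuning. Changing $\gamma$, or multiplying $u$ by a positive continuous function on $\mathcal F$, only reparametrizes their trajectories.

The construction also locates the gap in [5]. The repulsion argument there is carried out in a region where the obstacle generating the central half-line is the last one selected. In our traps, $m-1$ further projections follow it. In item (ii), this happens although no other obstacle touches the line through $x_d$ and $c_1$.

## VI. Numerical Example

The following world in $\mathbb R^3$ can be checked by hand. Take $r_0=1200$, $x_d=(200,400,1000)$, and:

| $p$ | $c_p$ | $r_p$ | $v_p$ | Point of tangency | Distances from $0$ lie in |
|---|---|---|---|---|---|
| 1 | $(100,200,500)$ | $100\sqrt5$ | $(0,0,1)$ | $500\,v_1$ | $[324,772]$ |
| 2 | $(-20,-10,160)$ | $60\sqrt5$ | $(2,1,2)/3$ | $90\,v_2$ | $[27,296]$ |
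| 3 | $(11,4,10)$ | $2\sqrt{17}$ | $(1,2,2)/3$ | $13\,v_3$ | $[7,24]$ |

The cone with vertex $x_d$ enclosing $\mathcal O_1$ contains $\mathcal B(0,2r_1)$. The other two obstacles lie in the interior of this ball and are farther from $x_d$ than all of $\mathcal O_1$. With the last column, this gives (T1). Next,

$$c_1=300(v_1+v_3),\qquad c_2=30(6v_1-v_2),\qquad c_3=3(6v_2-v_3),$$

and the line $\mathbb Rv_1$ passes at distance $\sqrt{137}>r_3$ from $c_3$. Hence (T2) and (T3) hold, with $\psi=\theta_1$ and $\sin\beta_p/\sin\theta_p=1/6$ for $p=2,3$.

The ranges of $\Pi_1,\Pi_2,\Pi_3$ are spanned by $(2,-1,0)$, $(-1,2,0)$ and $(-2,-2,3)$, respectively. Therefore

$$A=\frac{(-4)(-2)(-2)}{5\cdot5\cdot17}=-\frac{16}{425},\qquad \mu=\frac1{36},\qquad A+\mu=-\frac{151}{15300}<0.$$

By Lemma 3, this world has a trap. By Theorem 1, removing any one of its three balls restores AGAS. The example illustrates Theorem 2(i) only, since $\mathcal L_1$ meets $\mathcal O_2$.

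## VII. Conclusion

In dimension $n$, successive cone projections are guaranteed to be almost globally stabilizing for up to $n-1$ obstacles, and for no larger number. For $n\ge3$, keeping the obstacles off the central half-lines does not restore the guarantee, whereas placing their centers in a hyperplane through the destination does. One case of the count remains undecided: for $n=3$ under Assumption 3, the smallest number of obstacles for which AGAS can fail is either three or four.

## Appendix

### A. Proof of Lemma 1

The line through $x$ directed by $u_{p-1}$ meets $\mathcal O_{i_p}$ in a chord. Let $\ell_-\le\ell_+$ be the signed distances from $x$ to its ends. Their product is $\ell_{i_p}^2\ge0$ and their sum is $2\|c_{i_p}-x\|\cos\beta\ge0$, so both are nonnegative. The chord meets $[x,T_{p-1}]$. It does not contain $T_{p-1}$, which is either $x_d$ or a point of another obstacle. Hence

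$$\ell_-\ell_+=\ell_{i_p}^2,\qquad \ell_{i_p}\le\ell_+<\|T_{p-1}-x\|. \tag{7}$$

This proves the first claim.

Since $u$ is bounded, $K$ is upper semicontinuous with compact convex values, and $u(x)\in K(x)$. By the viability theorem, it suffices to show that $u(x)$ lies in the tangent cone of $\mathcal F$ at $x$. This is clear if $u(x)=0$. Otherwise no obstacle blocks at the end of the recursion. If $T_h\ne x$, then $[x,T_h]\subset\mathcal F$ and $u(x)$ points along this segment. If $T_h=x$, then $x\in\partial\mathcal O_{i_h}$ and $u(x)$ is tangent to that sphere. ∎

### B. Proof of Lemma 2

We prove (5) for any sequence of projections on blocking obstacles, whether or not the recursion has finished. Relabel the obstacles so that $i_p=p$, and set $\ell_0:=\|x_d-x\|$. Assume first that $\ell_h>0$.

*Step 1: summation by parts.* Let $v_p$ be the unit vector along $u_p$. If $u_h=0$, let $v_h$ be any unit vector at angle $\theta_h(x)$ from $a_h(x)$. Put $w_p:=v_p/\ell_p$. Geometrically, this inverts the points of tangency in the unit sphere centered at $x$.

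We have $w_0^\top u_0=\gamma$, and $w_p^\top(c_p-x)=1$ for $p\ge1$. By (2), $\lambda_p=w_p^\top(u_{p-1}-u_p)$. Hence

$$\sigma=\sum_{p=1}^h(w_p-w_0)^\top(u_{p-1}-u_p)=\sum_{p=1}^h(w_p-w_{p-1})^\top(u_{p-1}-u_h).$$

Since $\|u_h\|\le\|u_p\|$, it follows that $\sigma\ge\sum_pJ_p$, where

$$J_p:=(w_p-w_{p-1})^\top u_{p-1}-\|w_p-w_{p-1}\|\,\|u_p\|.$$

*Step 2: one projection.* Fix $p$, and write $r,\ell,\theta,\beta$ for the quantities of that step. Put

$$\alpha:=\theta-\beta=\angle(v_{p-1},v_p),\qquad \cos\chi:=\frac{\sin\beta}{\sin\theta},\qquad X:=\cos\alpha-\frac{\ell}{\ell_{p-1}},$$

with $\chi\in[0,\pi/2]$. The vector $\ell(w_p-w_{p-1})$ has component $X$ along $v_{p-1}$, and its orthogonal component has length $\sin\alpha$. Thus

$$J_p=\frac{\|u_{p-1}\|}{\ell}\Big(X-\cos\chi\,\sqrt{X^2+\sin^2\alpha}\Big). \tag{8}$$

If $\alpha=0$, then $\chi=0$ and $X>0$, so $J_p=\lambda_p=0$.

Let $\alpha>0$. Expanding $\sin\beta=\sin(\theta-\alpha)$ and using $\cot\theta=\ell/r$ gives

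$$\cos\alpha-\cos\chi=\frac{\ell}{r}\sin\alpha>0. \tag{9}$$

The chord of Appendix A has half-length $r\sin\chi$. Its midpoint is at distance $\|c_p-x\|\cos\beta=\ell\cos\alpha+r\sin\alpha$ from $x$. By (7),

$$\frac{\ell}{\ell_{p-1}}<\frac{\ell}{\ell_+}=\frac{\ell_-}{\ell}=\cos\alpha-\frac r\ell(\sin\chi-\sin\alpha).$$

With $\delta:=(\alpha+\chi)/2$, this and (9) give

$$X>\sin\alpha\,\frac{\sin\chi-\sin\alpha}{\cos\alpha-\cos\chi}=\sin\alpha\cot\delta.$$

The bracket in (8) is nondecreasing in $X$. It is therefore at least

$$\sin\alpha\,\frac{\cos\delta-\cos\chi}{\sin\delta}\ \ge\ \sin\alpha\,\frac{\cos\alpha-\cos\chi}{2}=\frac{\ell\sin^2\alpha}{2r},$$

where we used the concavity of the cosine on $[0,\pi/2]$. Consequently,

$$J_p\ge\frac{\|u_{p-1}\|\sin^2\alpha}{2r}=\frac{r\lambda_p^2}{2\|u_{p-1}\|}\ge\frac{r\lambda_p^2}{2\gamma\ell_0}.$$

Summing over $p$ proves (5).

*Step 3: the case $\ell_h=0$.* Here $\theta_h(x)=\pi/2$, and all earlier tangent lengths are positive by Lemma 1. If the last step has $\beta=\pi/2$, then $\lambda_h=0$ and the step can be dropped. Otherwise, decrease $r_h$ slightly. The smaller ball still blocks at step $h$, the earlier projections are unchanged, and the case already proved applies. Both sides of (5) are continuous in $r_h$, so the inequality passes to the limit. ∎

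### C. Proof of Theorem 1

Let $x\in\mathcal F$ satisfy $\varphi(x)>0$ and $R:=\|x-x_d\|>0$. The selected obstacles are distinct, and $R\le2r_0$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\Big(\sum_p\lambda_p\Big)^2\le\Big(\sum_{i=1}^m\frac1{r_i}\Big)\,2\gamma R\sigma\le\gamma\Lambda\sigma.$$

Hence $2\sum_p\lambda_p\le\gamma+\Lambda\sigma$. By (4),

$$\nabla\varphi^\top u=\gamma\varphi(x_d)-\sum_p\lambda_p\varphi(c_{i_p})-\kappa\varphi(x)\ \ge\ -\kappa\varphi(x)\ \ge\ -\gamma\varphi(x). \tag{10}$$

By the definition of $\sigma$, we have $\nabla(\log R)^\top u=-(\kappa+\sigma)$. Therefore

$$\nabla(\log V)^\top u\le-(2+\Lambda)(\kappa+\sigma)+\Lambda\kappa=-2\gamma+2\sum_p\lambda_p-(2+\Lambda)\sigma\le-\gamma.$$

Thus $\nabla V^\top u\le-\gamma V$ and $\nabla\varphi^\top u\ge-\gamma\varphi$ on $\mathcal F\cap\{\varphi>0\}$. If $x_d$ belongs to this set, both inequalities hold there trivially. They are affine in $u$ with continuous coefficients, so they hold for every element of $K(x)$.

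Along a solution, it follows that $\varphi(x(t))\ge e^{-\gamma t}\varphi(x(0))>0$ and $V(x(t))\le e^{-\gamma t}V(x(0))$. Since $\varphi$ is bounded on $\mathcal W$, we get $x(t)\to x_d$. This proves (i).

For (ii), let $\varphi$ be the signed distance to $\mathcal H$, positive at $x(0)$. Then $\varphi\le R$, so $V\ge R^2$, and the estimate follows from (i). The set $\mathcal H$ has measure zero. Finally, any set of at most $n$ points of $\mathbb R^n$ lies in a hyperplane. ∎

### D. Proof of Lemma 3

Scale the world so that $c_1=e$ and $x_d=2e$. Write $x=ze+\rho\omega$, where $\rho\ge0$ and $\omega$ is a unit vector orthogonal to $e$. We work near the *base point* $(\rho,z,\omega)=(0,0,f)$.

*Step 1: the control near the base point.* For $x$ near $0$, the obstacle $\mathcal O_1$ blocks, and by (T1) it is selected first. Let $D:=\|c_1-x\|$ and $\nu:=(\rho e+(1-z)\omega)/D$. Then $\nu$ is a unit vector orthogonal to $a_1(x)$, and

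$$\pi^\perp(a_1(x))(x_d-x)=\pi^\perp(a_1(x))\,e=\frac\rho D\,\nu.$$

By (1), $u_1=\rho G_1$, where

$$G_1(\rho,z,\omega):=\frac\gamma D\big(\nu+\cot\theta_1(x)\,a_1(x)\big).$$

This function is smooth up to $\rho=0$, and $G_1(0,0,\omega)=\gamma(\omega+\cot\theta_1\,e)$. At the base point it equals $(\gamma/\sin\theta_1)v_1$.

Define $G_p:=\xi(G_{p-1},x,p)$ for $p=2,\dots,m$. By (T2) and induction, $G_p$ is a positive multiple of $v_p$ at the base point. It is smooth nearby because $0<\beta_p<\theta_p<\pi/2$.

At the base point, consider the segment from $0$ along $v_p$ to the point of tangency on $\mathcal O_p$.

- It misses $\mathcal O_j$ for $j<p$, by (T1).
- It misses $\mathcal O_j$ for $j\ge p+2$, by (T2).
- If $p<m$, it crosses the interior of $\mathcal O_{p+1}$, by (T1) and (T2).

These conditions are open. Near the base point, with $\rho>0$, the only obstacle blocking after step $p<m$ is therefore $\mathcal O_{p+1}$, and none blocks after step $m$. Since $\xi$ is positively homogeneous in its first argument, $u=\rho G$ with $G:=G_m$. System (3) becomes

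$$\dot\rho=\rho\,\omega^\top G,\qquad \dot z=\rho\,e^\top G,\qquad \dot\omega=\pi^\perp(e)G-(\omega^\top G)\,\omega. \tag{11}$$

*Step 2: linearization.* At the base point, $G$ is a multiple of $v_m$, so $\dot\omega=0$ by (T3). The formula for the norm of $\xi$ gives $f^\top G=-\gamma\mu$ there.

For $p\ge2$, let $\nu_p$ be the unit vector along $\pi^\perp(a_p)v_{p-1}$. By (1), the derivative of $\xi(\cdot,0,p)$ at any positive multiple of $v_{p-1}$ is

$$y\mapsto\pi^\perp(a_p)y+\cot\theta_p\,(\nu_p^\top y)\,a_p=\Pi_py+\frac{\nu_p^\top y}{\sin\theta_p}\,v_p.$$

We have $\Pi_{p+1}v_p=0$ for $p<m$, and $\Pi_1v_m=0$. By the chain rule, the derivative of $\Pi_1G(0,0,\cdot)$ at $f$ is thus $\gamma A$ on the tangent space $\mathcal N$. Hence, for $\rho=z=0$, the linearization of the $\omega$-equation at $f$ is

$$\gamma A-(f^\top G)I=\gamma(A+\mu I),$$

which is Hurwitz.

*Step 3: an invariant set.* By Lyapunov's theorem [10, Ch. 4], there is a positive definite quadratic form $Q$ in the local coordinate $\Pi_1\omega$ such that $\dot Q<0$ in a punctured neighborhood of $f$ when $\rho=z=0$. Let $\Omega$ be a small compact sublevel set of $Q$ around $f$. For $n=2$, take $\Omega=\{f\}$, which has no boundary in $\{\pm f\}$.

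By continuity, there are $\varrho>0$ and $B\ge1$ such that, for $0\le\rho\le\varrho$, $|z|\le\varrho$ and $\omega\in\Omega$, the point $x$ is interior to $\mathcal F$, Step 1 applies, and

$$\omega^\top G<-\frac{\gamma\mu}2,\qquad |e^\top G|<\frac{B\gamma\mu}2,\qquad \dot Q<0\ \text{ whenever }\omega\in\partial\Omega. \tag{12}$$

Define the nonempty open set

$$\mathcal U:=\{ze+\rho\omega:\ \omega\in\operatorname{int}\Omega,\ \rho>0,\ |z|+B\rho<\varrho\}.$$

Along a solution starting in $\mathcal U$, (11) and (12) show that $|z|+B\rho$ is nonincreasing and that $\omega$ cannot reach $\partial\Omega$. Also, $\rho$ stays positive because $\dot\rho/\rho$ is bounded. The solution therefore stays in $\mathcal U$. Moreover, $\rho(t)\le\rho(0)\exp(-\gamma\mu t/2)$, so $\dot z$ is integrable. The solution converges to a point $z_\infty e$ near the origin, and this point belongs to $\mathcal L_1$.

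*Step 4: nearby worlds.* Given a nearby world, apply a similarity close to the identity that restores $c_1=e$ and $x_d=2e$. The projections commute with similarities, and $G$ depends smoothly on the remaining parameters. The hiding property, the intersection properties of Step 1 and the inequalities (12) are strict conditions on compact sets. They persist, and so does the conclusion of Step 3. ∎

### E. Proof of Lemma 4

*The case $m=n$.* Put $d:=n-1$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Let $f$ have coordinates $f_k:=3^{d-k}\delta$, where $\delta>0$ is chosen so that $\|f\|=1$. The vectors

$$g_0:=f,\qquad g_k:=\binom{d-1}{k}\frac{e_{d-k}}{f_{d-k}}\quad(1\le k\le d-1)$$

form a basis. Define $U$ by $Ug_k:=g_{k+1}$ for $k<d-1$, and $Ug_{d-1}:=0$. Then $Ue_k\in\operatorname{span}(e_1,\dots,e_{k-1})$ for every $k$, and $f^\top U^kf=\binom{d-1}{k}$. For $\zeta\ne0$, the matrix determinant lemma gives

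$$\det\big(\zeta I-\pi^\perp(f)U\big)=\zeta^d\Big(1+\sum_{k=1}^{d-1}\zeta^{-k}f^\top U^kf\Big)=\zeta(\zeta+1)^{d-1}.$$

The range of $\pi^\perp(f)U$ lies in $f^\perp$. Its restriction to $f^\perp$ therefore has characteristic polynomial $(\zeta+1)^{d-1}$ and is Hurwitz.

For small $\eta>0$, let $b_k$ be the unit vector along $e_k-\eta Ue_k$. Since $Ue_k\perp e_k$,

$$\pi^\perp(b_k)=\pi^\perp(e_k)+\eta\big(Ue_ke_k^\top+e_k(Ue_k)^\top\big)+O(\eta^2).$$

Expand the product $\pi^\perp(b_d)\cdots\pi^\perp(b_1)$. Its constant term is zero. The first-order term of the $k$th factor is multiplied on the left by the projector onto $\operatorname{span}(e_1,\dots,e_k)$, and on the right by the projector onto $\operatorname{span}(e_k,\dots,e_d)$. What remains of it is $\eta Ue_ke_k^\top$. Summing over $k$,

$$\pi^\perp(b_d)\cdots\pi^\perp(b_1)=\eta U+O(\eta^2).$$

Hence (P2) holds for small $\eta>0$.

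Write $f=\sum_ks_kb_k$. Then $s_k\to f_k>0$ as $\eta\to0$. Set

$$q_k:=tf-\sum_{j<k}s_jb_j,$$

where $t:=1/2$ if $d\le2$, and $t:=1-3\delta^2$ if $d\ge3$. In the latter case $\delta^2\le1/91$. Since $q_1=tf$ and $q_m=-(1-t)f$, property (P1) holds.

The inequalities (P3) and (P4) are strict, so it suffices to check them at $\eta=0$. There, $\|q_j-q_k\|\ge f_{k-1}>f_k$ for $j<k$, which is (P3).

For (P4), let $d\ge3$ and $S_k:=\sum_{j\ge k}f_j^2$. We have $t^2>1-6\delta^2$ and

$$\|q_k\|^2=(1-t)^2(1-S_k)+t^2S_k.$$

- If $k\le d-2$, then $\|q_k\|^2>S_k-6\delta^2\ge f_k^2+4\delta^2$.
- If $k=d-1$, then $\|q_k\|^2>10\delta^2-60\delta^4>9\delta^2=f_k^2$.
- If $k=d$, then $\|q_k\|^2=\delta^2+3\delta^4>f_k^2$.

*The case $(n,m)=(3,4)$.* Take $f=(1,0)$ and

$$q_1=(10,0),\qquad q_2=(3,5),\qquad q_3=(-2,3),\qquad q_4=(-1,0).$$

For $k=1,2,3$, the values of $s_k^2$ are $74,29,10$, and those of $\|q_k\|^2$ are $100,34,13$. Also, $\|q_1-q_3\|^2=153$. This gives (P1), (P3) and (P4). Finally, $M$ is the scalar $(f^\top b_1)(b_1^\top b_2)(b_2^\top b_3)(b_3^\top f)$. It has the sign of $7\cdot25\cdot1\cdot(-1)$, so (P2) holds. ∎

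### F. Proof of Theorem 2

Let $m=n$, or $(n,m)=(3,4)$. Fix a unit vector $e\in\mathbb R^n$, identify $e^\perp$ with $\mathbb R^{n-1}$, and take the polygon of Lemma 4. We choose the directions, then the caps, then the distances of the balls.

*Step 1: directions.* Put $q_0:=0$ and

$$v_p:=\frac{e+\varepsilon q_p}{\|e+\varepsilon q_p\|},\qquad 0\le p\le m.$$

As $\varepsilon\to0$, we have $\angle(v_j,v_k)=\varepsilon\|q_j-q_k\|+o(\varepsilon)$. For $p\ge2$, the plane $\operatorname{span}(v_{p-1},v_p)=\operatorname{span}(e+\varepsilon q_p,b_{p-1})$ tends to $\operatorname{span}(e,b_{p-1})$. Thus the map $A$ of (6) tends to $M$.

Fix $\varepsilon>0$ so small that $A$ is Hurwitz, every $v_p$ is within angle $\pi/20$ of $e$, and

$$\angle(v_j,v_{p-1})>\angle(v_{p-1},v_p)\qquad(1\le j\le p-2). \tag{13}$$

This is possible by (P2) and (P3). If $m\ge4$, then (P4) lets us also require (13) for $j=0$ and all $p\ge2$.

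*Step 2: caps.* Set $a_1:=e$ and $\theta_1:=\angle(e,v_1)$. Then (T3) follows from (P1). For $p\ge2$, extend the great-circle arc from $v_p$ to $v_{p-1}$ by a small angle $\beta_p>0$, and call its endpoint $a_p$. Set $\theta_p:=\angle(v_{p-1},v_p)+\beta_p$.

When all the $\beta_p$ are small enough, the following hold.

- Condition (T2) is satisfied, by (13). If $m\ge4$, then also $e\notin\mathcal C_p$ for $p\ge2$.
- Every cap lies within angle $\pi/5$ of $e$.
- The map $A+\mu I$ is Hurwitz, because $A$ does not depend on the $\beta_p$ and $\mu\to0$.

Choose $\beta_2,\dots,\beta_m$ in this order so that, in addition,

$$a_k\notin\{e\}\cup\partial\mathcal C_1\cup\dots\cup\partial\mathcal C_{k-1}\qquad(k\ge2). \tag{14}$$

Each choice excludes only finitely many values, since a great circle meets $\partial\mathcal C_i$ in at most two points.

*Step 3: balls.* For small $\tau>0$, set

$$r_0:=3,\qquad x_d:=2e,\qquad c_p:=\tau^{p-1}a_p,\qquad r_p:=\tau^{p-1}\sin\theta_p.$$

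Seen from the origin, $\mathcal O_p$ occupies exactly the cap $\mathcal C_p$. The norms of its points lie between $\tau^{p-1}(1-\sin\theta_p)$ and $\tau^{p-1}(1+\sin\theta_p)$. As $\tau\to0$, these intervals become disjoint, and $\mathcal O_2,\dots,\mathcal O_m$ shrink to the origin, so that $\mathcal O_1$ hides them. Assumptions 1 and 2 and (T1) therefore hold for small $\tau$. Lemma 3 gives a trap in this world and in all nearby worlds. This proves (i).

*Step 4: Assumption 3.* Let $m\ge4$. We claim that, for small $\tau$, the following hold for every $l$ and every $x\in\mathcal O_l$.

- (a) The convex hull of $\{x_d\}\cup\mathcal O_1\cup\dots\cup\mathcal O_l$ misses $\mathcal O_i$ for all $i>l$.
- (b) $\ell_1(x)>\dots>\ell_{l-1}(x)$.
- (c) $\angle(x_d-x,c_k-x)\ne0$ for $k<l$.
- (d) $\angle(c_i-x,c_k-x)\ne\theta_i(x)$ for $i<k<l$.

Since the caps lie within angle $\pi/5$ of $e$, the hull in (a) lies in a half-space $\{q:e^\top q\ge C\tau^{l-1}\}$, with $C>0$ independent of $\tau$. The later obstacles lie in $\mathcal B(0,2\tau^l)$. This proves (a).

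The other statements are vacuous for $l=1$. For $i<l$, uniformly in $x\in\mathcal O_l$ as $\tau\to0$,

$$x\to0,\qquad a_i(x)\to a_i,\qquad \theta_i(x)\to\theta_i,\qquad \tau^{1-i}\ell_i(x)\to\cos\theta_i.$$

This gives (b). Together with (14), it also gives (d), and (c) for $k\ge2$. For $k=1$, failure of (c) would put $x$ on the line $\mathbb Re$. That is impossible, because $x/\|x\|\in\mathcal C_l$ and $\pm e\notin\mathcal C_l$.

Fix such a $\tau$. By compactness, (a)–(d) also hold in all nearby worlds. In any of these worlds, let $x\in\mathcal O_l\cap\mathcal F$, and suppose that the recursion at $x$ selects $\mathcal O_k$, $k\ne l$, with $\beta=0$.

By induction, every segment $[x,T_p]$ lies in the hull in (a), so only obstacles of index at most $l$ are selected. Hence $k<l$. By (c), $\mathcal O_k$ is not selected first, so it has a predecessor $\mathcal O_i$. Lemma 1 gives $\ell_i(x)>\ell_k(x)$. Since $\ell_l(x)=0$, statement (b) forces $i<k$.

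The vector projected at the step of $\mathcal O_k$ lies on the surface of the cone enclosing $\mathcal O_i$. Because $\beta=0$, it also points at $c_k$. This contradicts (d). Hence Assumption 3 holds, which proves (ii). ∎

### G. Proof of Corollary 1

Theorem 1(ii) covers $m<n$, and Theorem 2(i) covers $m=n$. For $m>n$, take the world with $n$ obstacles from Appendix F and add $m-n$ small disjoint balls near $-2e$. They are hidden by $\mathcal O_1$. They also miss all the segments used near the base point, since those lie in $\{q:e^\top q>-1\}$. The trap is therefore unchanged. The last assertion follows from Theorem 1(ii) and Theorem 2(ii). ∎
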